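\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{xcolor,mdframed}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{fact}{Fact}
\theoremstyle{definition}
\newtheorem{innerdefinition}{Definition}
\newenvironment{definition}
 {\begin{mdframed}[backgroundcolor=gray!10,linewidth=0pt]\begin{innerdefinition}}
 {\end{innerdefinition}\end{mdframed}}

\title{Optimal Hellinger Rates for All Exponential Families\\ via Clipped Likelihood Ratios}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
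An exponential family with $d$ parameters can be learned at rate $d/n$ once the sample size $n$ passes a threshold that depends on the family and on the true parameter. The best bound known to hold without such a threshold is of order $(d/n)\log(n/d)$ in squared Hellinger distance. We remove the logarithm. A likelihood rule with clipped log-ratios has error $O((d+\log(1/\delta))/n)$ with probability $1-\delta$. The constant is absolute, nothing is assumed about the base measure, the sufficient statistic or the parameter, and an oracle inequality holds under misspecification. We also obtain risk $O(d/n)$ for logistic regression, and for every canonical generalized linear model with scalar response, under an arbitrary design. The proofs rest on a local entropy bound for truncated linear forms. Neither the classical estimator nor the classical loss allows such a guarantee. At every sample size $n\ge4$, maximum likelihood has constant risk in some three-dimensional family, and the worst-case minimax Kullback--Leibler risk on $N\ge d^2$ points is of order $(d\log N)/n$ for $2\le d\le n$.
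\end{abstract}

\section{Introduction}

Exponential families include graphical models, maximum entropy models and the response distributions of generalized linear models. A base measure $\nu$ and a statistic $T$ with values in $\R^d$ define the densities
\[
p_\theta(z)=\exp\big(\ip{\theta}{T(z)}-A(\theta)\big).
\]
The basic learning problem is to recover $P_\theta$ from $n$ independent observations. Its asymptotic answer depends only on $d$. In a minimal family with an interior true parameter, the maximum likelihood estimator (MLE) satisfies
\[
4n\,H^2\big(P_\theta,P_{\hat\theta_{\rm MLE}}\big)\ \longrightarrow\ \chi^2_d\qquad\text{in distribution},
\]
where $H$ is the Hellinger distance.

The sample size at which this limit becomes accurate does depend on the family and on $\theta$. It can be very large when the model has rare outcomes or heavy-tailed features, or when $\theta$ is so large that $P_\theta$ is nearly degenerate. Ising models at low temperature and logistic regression with nearly separable classes are familiar cases. \citet{lepriol} pointed out that general finite-sample risk bounds are missing, and asked for bounds that cover a broad range of families and small samples.

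We study the strongest form of this question, in which the bound may not depend on the family at all. Is there an absolute constant $C$ such that every $d$-dimensional exponential family has an estimator with
\begin{equation}\label{eq:question}
\sup_\theta\ \E\,H^2(P_\theta,\hat P)\ \le\ C\,\frac dn\qquad\text{for every } n\,?
\end{equation}
\citet{bb18} proved \eqref{eq:question} with an extra factor $1+\log_+(n/d)$. To our knowledge, it has remained open whether this factor is needed. We show that it is not. We also show that \eqref{eq:question} fails for the MLE, and that it fails for every estimator if $H^2$ is replaced by the Kullback--Leibler (KL) divergence.

\subsection{Contributions}

\begin{enumerate}
\item We prove \eqref{eq:question} for every exponential family, with optimal dependence on the confidence level and with an oracle inequality for misspecified data (Theorem~\ref{thm:main}, Corollary~\ref{cor:iid}).
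\item We prove the same rate for canonical generalized linear models under any fixed design (Theorem~\ref{thm:main}) and, in expectation, under any random design (Theorem~\ref{thm:random}). No bound on the covariates or on the parameter is needed.
\item We show that a VC-type class dominated by truncated linear forms has local entropy independent of $n$ (Theorems~\ref{thm:envelope} and~\ref{thm:entropy}). This is the step that removes the logarithm.
\item We construct three-dimensional families in which the MLE has constant risk (Theorem~\ref{thm:mle}), and we determine the worst-case minimax KL rate on a finite sample space (Theorem~\ref{thm:kl}).
\end{enumerate}

\section{Related Work}

\subsection{Regular Models vs.\ Arbitrary Families}

Rates of order $d/n$ for the MLE are known under conditions on the moments of $T$, on the size of the log-density, or on self-concordance \citep{portnoy,barronsheu,kakade,ostrovskii}. For logistic regression, sharp results are available for Gaussian and other regular designs \citep{chardon}. Improper predictors control the logarithmic loss under general designs, with bounds that depend on the norm of the parameter \citep{foster,mg22} or carry a factor $\log n$ \citep{qian}.

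Fewer results hold for all families. Minimum distance estimation gives total variation error $O(\sqrt{d/n})$ in every exponential family \citep{devroyelugosi}, which is optimal for Gaussian and Ising graphical models \citep{dmr}. This yields only $H^2=O(\sqrt{d/n})$, whereas \eqref{eq:question} implies the total variation bound. The testing estimators of \citet{lecam} and \citet{birge06} reach the rate $d/n$ when Hellinger balls have metric dimension $O(d)$. The example in Section~\ref{sec:structure} shows that this dimension is unbounded already for $d=2$.

The closest work is the theory of $\rho$-estimation \citep{bbs,bb18}. It uses the fact that an exponential family is a VC-subgraph class, and gives an oracle inequality with remainder $(d/n)(1+\log_+(n/d))$. \citet{baraudchen} obtain the same remainder for regression in one-parameter exponential families. Our estimator follows their construction, with the clipped likelihood ratio of \citet{huber} as the test statistic. Our contribution is the bound on the associated empirical process. The VC property alone cannot give it, because a logarithm is necessary for other VC-subgraph models, such as histograms with unknown break points \citep{birgemassart}.

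\subsection{Removing Logarithmic Factors}

In realizable classification, the analogous logarithm was removed from the high-probability bound by \citet{hanneke}. \citet{majority} showed that a vote of three empirical risk minimizers is optimal in expectation. We apply their argument at each level of the loss to pass from fixed to random design. It does not address the fixed-design problem, where the error comes from noise in the responses.

Our entropy bound combines two sampling ideas. A sparse random sample avoids a given small set with a probability that is not too low, as in \citet{clarksonshor}. Leverage scores computed from a uniform sample have a small sum, as shown by \citet{cohen}. The set of large coordinates of a subspace under the truncated square loss was studied by \citet{cww} for the purpose of dimension reduction. We also use the packing bound of \citet{haussler} and offset symmetrization in the manner of \citet{liang}.

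\section{Preliminaries}

We write $C$ for absolute constants that may change from line to line. We observe independent random variables $Z_1,\dots,Z_n$ with arbitrary laws $P_1,\dots,P_n$. The model assigns to $Z_i$ a law $P_{i,\theta}$ with density
\[
p_{i,\theta}(z)=\exp\big(\ip{\theta}{T_i(z)}-A_i(\theta)\big),\qquad \theta\in\Theta\subset\R^d,
\]
with respect to a nonzero $\sigma$-finite measure $\nu$. Here $d\ge1$, and $\Theta$ is any nonempty set on which the log-partition functions $A_i$ are finite.

\begin{definition}[Hellinger Distance]
For laws with densities $p$ and $q$ with respect to a common measure,
\[
H^2(P,Q)=\int(\sqrt p-\sqrt q)^2\ \in[0,2].
\]
\end{definition}

The upper bounds hold under either of the following assumptions. Both concern only the form of the model.

\begin{assumption}[Exponential family]\label{as:iid}
The statistic $T_i=T$, and hence $A_i=A$, does not depend on $i$.
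\end{assumption}

\begin{assumption}[Canonical generalized linear model]\label{as:glm}
The $Z_i$ are real, and $T_i(z)=zx_i$ for fixed vectors $x_i\in\R^d$. Thus $P_{i,\theta}=Q_{\ip{\theta}{x_i}}$, where $Q_\eta$ has density $e^{\eta z-a(\eta)}$ and $\eta$ lies in the interval $I=\{a<\infty\}$.
\end{assumption}

To avoid questions of measurability, we take $\Theta$ to be countable in the upper bounds. This loses nothing. Under Assumption~\ref{as:iid}, keep a countable set of parameters whose points $(\theta,A(\theta))$ are dense in the graph of $A$ over $\Theta$. Under Assumption~\ref{as:glm}, keep any countable dense set, and note that $a$ is continuous on $I$. By Scheff\'e's lemma, the Hellinger closure of the model does not change.

\begin{definition}[Clipped Maximum Likelihood]\label{def:est}
Let $f(u)=\max\{-2,\min\{u,2\}\}$ and
\[
S(\theta,\theta')=\sum_{i=1}^n f\Big(\log\frac{p_{i,\theta'}(Z_i)}{p_{i,\theta}(Z_i)}\Big),
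\qquad
\Upsilon(\theta)=\sup_{\theta'\in\Theta}S(\theta,\theta').
\]
The estimator $\hat\theta$ is the first point, in a fixed enumeration of $\Theta$, with $\Upsilon(\hat\theta)\le\inf_\Theta\Upsilon+1$.
\end{definition}

Without clipping, minimizing $\Upsilon$ is maximum likelihood. The analysis uses two measures of size.

\begin{definition}[Truncated Energy and Pseudo-dimension]
The truncated energy of $w\in\R^n$ is
\[
\Phi(w)=\sum_{j=1}^n\min\{w_j^2,1\}.
\]
The pseudo-dimension of $\mathcal G\subset\R^n$ is the largest $k$ for which there are coordinates $j_1,\dots,j_k$ and levels $t_1,\dots,t_k$ such that $(\mathbf 1\{g_{j_l}>t_l\})_{l\le k}$ takes all $2^k$ values as $g$ ranges over $\mathcal G$.
\end{definition}

The three standard results from empirical process theory that we use are stated in Appendix~\ref{app:tools}.

\section{Geometric Structure of the Log-Likelihood Ratio}\label{sec:structure}

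This section records two properties of the clipped log-likelihood ratio. Its mean and variance are governed by the Hellinger distance, and its symmetrized version is dominated by a truncated linear form. Fix a comparator $\bar\theta\in\Theta$ and write
\[
u_i(\theta,z)=\log\frac{p_{i,\theta}(z)}{p_{i,\bar\theta}(z)},\qquad F_i(\theta)=f\big(u_i(\theta,Z_i)\big),
\]
\[
\Delta(\theta)=\sum_{i=1}^nH^2(P_{i,\bar\theta},P_{i,\theta}),\qquad b=\sum_{i=1}^nH^2(P_i,P_{i,\bar\theta}).
\]

\subsection{Drift and Variance after Clipping}

We first check that $f$ satisfies the two moment inequalities on which $\rho$-estimation is based.

\begin{lemma}[Drift and Variance]\label{lem:drift}
For every $\theta\in\Theta$,
\[
\sum_i\E F_i(\theta)\le-\tfrac12\Delta(\theta)+34\,b,
\qquad
\sigma^2(\theta):=\sum_i\E F_i(\theta)^2\le32\,\Delta(\theta)+8\,b .
\]
\end{lemma}

\begin{proof}
For all real $u$,
\[
f(u)\le2(e^{u/2}-1),\qquad |f(u)|\le4\,|e^{u/2}-1| .
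\]
The first inequality holds because its right side is at least $\max\{u,-2\}$. It implies the second for $u\ge0$. For $u<0$, concavity gives $1-e^{u/2}\ge(1-e^{-1})|f(u)|/2$.

Fix $i$. Let $r$, $q$ and $qe^{u}$ be the densities of $P_i$, $P_{i,\bar\theta}$ and $P_{i,\theta}$ with respect to $\nu+P_i$, and let $h=H(P_{i,\bar\theta},P_{i,\theta})$. The two inequalities give
\[
\int f(u)\,q\le-h^2,\qquad\int f(u)^2q\le16h^2 .
\]
Put $s=\sqrt r-\sqrt q$ and $\beta^2=\int s^2$. Since $r=q+2s\sqrt q+s^2$ and $|f|\le2$, the Cauchy--Schwarz inequality yields
\[
\int f(u)\,r\le-h^2+8h\beta+2\beta^2\le-\tfrac12h^2+34\beta^2 .
\]
Since $r\le2q+2s^2$, we also have $\int f(u)^2r\le32h^2+8\beta^2$. Now sum over $i$.
\end{proof}

\subsection{Linearity of Differences}

The log-partition function cancels when the log-likelihood ratio is compared at two observations. Fix points $z_i,z_i'$ for each $i$, abbreviate $u_i=u_i(\theta,z_i)$ and $u_i'=u_i(\theta,z_i')$, and set
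\begin{equation}\label{eq:wgm}
w_i(\theta)=u_i-u_i',\qquad g_i(\theta)=\frac{f(u_i)-f(u_i')}4,\qquad m_i(\theta)=\min\{w_i(\theta)^2,1\}.
\end{equation}

\begin{lemma}[Linear Domination]\label{lem:linear}
Under Assumption~\ref{as:iid} or~\ref{as:glm}:
\begin{enumerate}
\item The vectors $w(\theta)$ lie in a subspace of $\R^n$ of dimension at most $d$.
\item Both $|g_i|$ and $m_i$ are at most $\min\{|w_i|,1\}$, and $m_i\le2f(u_i)^2+2f(u_i')^2$.
\item The sets $\{g(\theta):\theta\in\Theta\}$ and $\{m(\theta):\theta\in\Theta\}$ have pseudo-dimension at most $Cd$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) We have $w_i(\theta)=\ip{\theta-\bar\theta}{T_i(z_i)-T_i(z_i')}$.

(2) The first claim holds because $f$ is $1$-Lipschitz with range $[-2,2]$. If $|u_i|,|u_i'|\le2$, the second claim follows from $(u_i-u_i')^2\le2u_i^2+2u_i'^2$. Otherwise its right side is at least $8$.

(3) We claim that for each $i$ and $t$, whether $g_i(\theta)>t$ is determined by the signs of at most $36$ affine functions of a point in $\R^{d+1}$.

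Under Assumption~\ref{as:iid}, the point is $(\theta,A(\theta))$, and $u_i,u_i'$ are affine in it. The signs of $u_i\pm2$ and $u_i'\pm2$ select one of nine affine expressions for $g_i-t$, so $13$ functions suffice.

Under Assumption~\ref{as:glm}, the point is $(\theta,0)$. Here $u_i$ and $u_i'$ are concave functions of $\eta=\ip{\theta}{x_i}$, and their difference is affine. The four sets $\{u_i>2\}$, $\{u_i\ge-2\}$, $\{u_i'>2\}$, $\{u_i'\ge-2\}$ are intervals, so they cut $I$ into at most nine intervals. On each of these, $g_i$ is convex or concave. Hence $\{g_i>t\}$ is a union of at most $18$ intervals, which proves the claim.

The condition $m_i(\theta)>t$ is determined by two affine functions in both cases. By Fact~\ref{fact:signs}, $k$ coordinates can realize all patterns only if $2^k\le(2e(1+36k/(d+1)))^{d+1}$. This forces $k\le Cd$.
\end{proof}

\paragraph{Example (a two-dimensional fan).}
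The Hellinger geometry of the family itself can be much worse than Lemma~\ref{lem:linear} suggests. Let $\omega_1,\dots,\omega_M$ be equally spaced unit vectors in the plane. On $\{0,1,\dots,M\}$ take $T(0)=0$ and $T(j)=\omega_j$. For $\alpha\in(0,1)$ and $L>0$, let
\[
\nu(0)=1-\alpha,\qquad\nu(j)=\alpha/\zeta_L,\qquad\zeta_L=\sum_{j=1}^Me^{L\ip{\omega_1}{\omega_j}} .
\]
For large $L$, the law with parameter $L\omega_j$ is close to $(1-\alpha)\delta_0+\alpha\delta_j$. The family then contains $M$ laws whose squared distances all lie in $[\alpha,2\alpha]$. Since $M$ is arbitrary, no function of $d$ bounds the local Hellinger entropy. We therefore bound entropy on the sample.

\section{Envelope Analysis and Local Entropy Bounds}\label{sec:envelope}

Haussler's bound for a bounded set of pseudo-dimension $D$ in $\R^n$ gives entropy of order $D\log(n/r^2)$ at Euclidean scale $r$. At the critical scale $r^2\approx D$, this is the factor $\log(n/D)$ in earlier results. The number $n$ enters as the squared norm of the envelope $(1,\dots,1)$. We show that it can be replaced by the truncated energy.

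\subsection{Common Envelopes}

The set $\{w\in V:\Phi(w)\le K\}$ in a $D$-dimensional subspace $V$ can be unbounded and nonconvex. It need not have a single envelope of squared norm $O(K)$. For instance, if $V$ consists of the vectors that are constant on each of $D$ blocks of length $K$, the squared norm must be $DK$. However, a sizeable fraction of any finite collection shares an approximate envelope.

\begin{theorem}[Common Envelope]\label{thm:envelope}
Let $D\ge1$ be an integer, $V\subset\R^n$ a subspace of dimension at most $D$, $K\ge D$ and $0<r\le\sqrt K$. Let $w^1,\dots,w^M\in V$ satisfy $\Phi(w^l)\le K$. Then there is $v\in[0,1]^n$ with $\|v\|^2\le18K$ such that
\begin{equation}\label{eq:envelope}
\sum_{j=1}^n\big(\min\{|w^l_j|,1\}-v_j\big)_+^2\le r^2
\end{equation}
for at least $M\big(r/(100\sqrt K)\big)^D$ of the indices $l$.
\end{theorem}

\begin{proof}[Proof Sketch]
Sample the coordinates at rate $D/(2K)$. With probability at least $e^{-D}$, the sample misses all large coordinates of $w^l$. The sampled coordinates then tend to confine $w^l$ to an ellipsoid. After $O(K)$ coordinates of high leverage are removed, the squared semiaxes of this ellipsoid sum to $O(DK)$, and a volume argument covers it. See Appendix~\ref{app:envelope} for the full proof.
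\end{proof}

\subsection{Local Entropy}

\begin{theorem}[Local Entropy]\label{thm:entropy}
Let $V$, $D$ and $K$ be as in Theorem~\ref{thm:envelope}, and let $\mathcal G\subset\R^n$ have pseudo-dimension at most $D$. Suppose that for each $g\in\mathcal G$ there is $w\in V$ with $\Phi(w)\le K$ and $|g_j|\le\min\{|w_j|,1\}$ for all $j$. Then for $0<\epsilon\le2\sqrt K$, every subset of $\mathcal G$ with pairwise Euclidean distances above $\epsilon$ has at most $(C\sqrt K/\epsilon)^{3D}$ elements.
\end{theorem}

\begin{proof}[Proof Sketch]
Pass to the elements that share an envelope $v$, clip them to $v$, and apply Haussler's bound with weights proportional to $v_j^2$. See Appendix~\ref{app:entropy}.
\end{proof}

The bound does not involve $n$. Up to constants, it is the entropy of a Euclidean ball of dimension $D$ and radius $\sqrt K$.

\subsection{Uniform Deviation}

Lemma~\ref{lem:linear} supplies the hypotheses of Theorem~\ref{thm:entropy}, which then controls all parameters at once.

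\begin{theorem}[Uniform Deviation]\label{thm:deviation}
Under Assumption~\ref{as:iid} or~\ref{as:glm}, the random variable
\[
W=\sup_{\theta\in\Theta}\Big[\sum_{i=1}^n\big(F_i(\theta)-\E F_i(\theta)\big)-\frac{\sigma^2(\theta)}{128}\Big]
\]
satisfies $\E\exp(W/C)\le\exp(Cd)$.
\end{theorem}

\begin{proof}[Proof Sketch]
By chaining, the Rademacher average over $\{\Phi\le K\}$ is $O(\sqrt{dK})$. A penalty proportional to $\Phi$ absorbs this at a cost of $O(d)$. We apply this once to $g$, to bound the fluctuation, and once to $m$, to compare $\Phi$ with its mean. See Appendix~\ref{app:deviation}.
\end{proof}

\section{Rates of Clipped and Ordinary Maximum Likelihood}\label{sec:rates}

We now state the statistical consequences. Their proofs are in Appendix~\ref{app:rates}.

\subsection{Clipped Maximum Likelihood}

\begin{theorem}[Oracle Inequality]\label{thm:main}
Under Assumption~\ref{as:iid} or~\ref{as:glm}, for all $n\ge1$ and $\delta\in(0,1)$, with probability at least $1-\delta$,
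\[
\frac1n\sum_{i=1}^nH^2(P_i,P_{i,\hat\theta})\ \le\ 562\,\inf_{\theta\in\Theta}\frac1n\sum_{i=1}^nH^2(P_i,P_{i,\theta})+C\,\frac{d+\log(1/\delta)}n .
\]
\end{theorem}

For identically distributed data from the model, the first term vanishes. Integrating the tail then answers \eqref{eq:question}.

\begin{corollary}[Parametric Rate in Every Family]\label{cor:iid}
In every $d$-dimensional exponential family, for every $\theta$ and $n$, an i.i.d.\ sample from $P_\theta$ gives
\[
\E\,H^2(P_\theta,P_{\hat\theta})\le C\,\frac dn,\qquad\E\,H^4(P_\theta,P_{\hat\theta})\le C\,\frac{d^2}{n^2}.
\]
Moreover, $C(d+\log(1/\delta))/\epsilon^2$ observations suffice for Hellinger error $\epsilon$ with probability $1-\delta$.
\end{corollary}

The standard lower bounds for the Gaussian location family show that this sample size is optimal up to a constant factor \citep[Chapter~2]{tsybakov}. As one application, Ising models on a graph with $k$ vertices and $\ell$ edges can be learned with squared Hellinger risk $O((k+\ell)/n)$, uniformly over all couplings and fields.

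Next let $(X_i,Z_i)$ be i.i.d., where $X_i$ has an unknown law $\mu$ on a set $\mathcal X\subset\R^d$ and $Z_i$ has conditional law $P_x$ given $X_i=x$. Assume that $\ip{\theta}{x}\in I$ for all $\theta\in\Theta$ and $x\in\mathcal X$. The loss of a predictor $\eta:\mathcal X\to I$ is
\[
\mathcal L(\eta)=\int H^2(P_x,Q_{\eta(x)})\,\mu(dx).
\]
Compute $\hat\theta_1,\hat\theta_2,\hat\theta_3$ from three disjoint blocks of $\lfloor n/3\rfloor$ observations, and set
\[
\hat\eta(x)=\operatorname{median}\big\{\ip{\hat\theta_1}{x},\ip{\hat\theta_2}{x},\ip{\hat\theta_3}{x}\big\}.
\]

\begin{theorem}[Random Design]\label{thm:random}
For every $n\ge3$ and every joint law of the data,
\[
\E\,\mathcal L(\hat\eta)\le C\Big(\inf_{\theta\in\Theta}\mathcal L(\ip{\theta}{\cdot})+\frac dn\Big).
\]
\end{theorem}

Since total variation is at most $H$, we obtain the following special case.

\begin{corollary}[Logistic Regression]
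Let $\varsigma(t)=1/(1+e^{-t})$. If $Z\in\{0,1\}$ and $\Pr(Z=1\mid X)=\varsigma(\ip{\theta}{X})$, then
\[
\E\big(\varsigma(\hat\eta(X))-\varsigma(\ip{\theta}{X})\big)^2\le C\,\frac dn
\]
for every $\theta\in\R^d$ and every covariate law, where $X$ is a new covariate independent of the sample.
\end{corollary}

\subsection{Ordinary Maximum Likelihood}

The MLE has no guarantee of this kind, at any rate. It can assign almost no mass to a point that makes up all but one of the observations.

\begin{theorem}[Failure of the MLE]\label{thm:mle}
For every $n\ge4$ and $\epsilon>0$ there are a three-dimensional exponential family on a finite set, a member $P$, and a point $z_*$ with $P(z_*)=1-2/n$, such that the following holds with probability at least $1/8$ under $P^{\otimes n}$. The point $z_*$ occurs $n-1$ times, the MLE exists and is unique, and
\[
P_{\hat\theta_{\rm MLE}}(z_*)\le\epsilon .
\]
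For $\epsilon\le1/25$, this implies $\E\,H^2(P,P_{\hat\theta_{\rm MLE}})\ge1/32$.
\end{theorem}

Failures of maximum likelihood are well known in irregular or misspecified models \citep{birge06,bb18}. Here the model is well specified and the log-likelihood is smooth and strictly concave.

\subsection{Kullback--Leibler Loss}

Let $\mathcal R(d,N,n)$ be the supremum of the minimax risk $\inf_{\hat Q}\sup_\theta\E\,\KL(P_\theta\|\hat Q)$ over all exponential families with $d$ parameters on at most $N$ points. The estimator $\hat Q$ may be any distribution.

\begin{theorem}[Worst-Case KL Rate]\label{thm:kl}
For $2\le d\le n$ and $N\ge d^2$,
\[
\frac{d\log N}{48\,n}\ \le\ \mathcal R(d,N,n)\ \le\ C\,\frac{d\log N}{n}.
\]
\end{theorem}

The upper bound mixes $P_{\hat\theta}$ with the uniform law. The lower bound uses the fan of Section~\ref{sec:structure} and the cost of unseen outcomes, which also drives the lower bounds for sparse discrete distributions \citep{mourtada25}. Letting $N\to\infty$ shows that no estimator has a KL bound in terms of $d$ and $n$ alone, even for $d=2$.

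\section{Conclusion}

Every exponential family can be learned at the rate $d/n$ in squared Hellinger distance, and so can every canonical generalized linear model with scalar response. Maximum likelihood does not achieve this, and no estimator achieves it in KL divergence. Our results are statistical: we do not give an efficient algorithm for Definition~\ref{def:est}, and the constants are not optimized. The random-design bound is proved only in expectation, and regression with a vector-valued natural parameter, such as softmax regression, is not covered.

\appendix

\section{Standard Tools}\label{app:tools}

Throughout the appendices, $\varepsilon_1,\varepsilon_2,\dots$ are independent uniform signs, independent of all other variables.

\begin{fact}\label{fact:signs}
Any $M$ affine functions on $\R^k$ realize at most $\sum_{i\le k}2^i\binom Mi\le(2e(1+M/k))^k$ sign vectors in $\{-,0,+\}^M$.
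\end{fact}

This is the usual count of the faces of a hyperplane arrangement. It follows from the recursion $s(M,k)\le s(M-1,k)+2s(M-1,k-1)$ for the maximal number $s(M,k)$ of sign vectors.

\begin{fact}[\citealp{haussler}]\label{fact:haussler}
Let a class of $[-1,1]$-valued functions have pseudo-dimension at most $D$, where $D\ge1$. For every probability measure $Q$ and $0<\epsilon\le1$, a subset with pairwise $L^2(Q)$ distances above $\epsilon$ has at most $(C/\epsilon)^{2D}$ elements.
\end{fact}

Haussler's bound is stated in $L^1(Q)$. The form above follows from $\|h\|_{L^2}^2\le2\|h\|_{L^1}$ for $|h|\le2$.

\begin{fact}[{Dudley's inequality; \citealp[Theorem~8.1.6]{vershynin}}]\label{fact:dudley}
Let $\mathcal G\subset\R^n$ be countable and contain $0$, with Euclidean covering numbers $\mathcal N(\epsilon)$. For $t\ge0$, with probability at least $1-2e^{-t}$,
\[
\sup_{g\in\mathcal G}\sum_j\varepsilon_jg_j\le C\int_0^\infty\sqrt{\log\mathcal N(\epsilon)}\,d\epsilon+C\sqrt t\,\operatorname{diam}\mathcal G .
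\]
\end{fact}

\section{Detailed Proofs for Section~\ref{sec:envelope}}

\subsection{Proof of Theorem~\ref{thm:envelope}}\label{app:envelope}

\begin{proof}
For $R\subset[n]$, let $w_R$ be the restriction of $w$ to $R$ and let $V_R=\{w_R:w\in V\}$. Define
\[
\tau_j(R)=\sup\{w_j^2:\ w\in V,\ \|w_R\|\le1\}\in[0,\infty].
\]

\emph{(i) Leverage under subsampling.} This step is the argument of \citet{cohen}. For $j\in R$, the number $\tau_j(R)$ is the $j$th diagonal entry of the orthogonal projection onto $V_R$. Hence $\sum_{j\in R}\tau_j(R)\le D$. For every $j$,
\[
\min\{\tau_j(R),1\}\le2\,\tau_j(R\cup\{j\}).
\]
Indeed, a vector with $\|w_R\|\le1$ can be scaled down so that $w_j^2$ becomes $\min\{w_j^2,1\}$, and it then has $\|w_{R\cup\{j\}}\|^2\le2$.

Suppose that $R$ is a random subset of $U\subset[n]$ that contains each element independently with probability $p$. For $j\in U$, the law of $R\cup\{j\}$ is the law of $R$ given $j\in R$. Therefore
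\begin{equation}\label{eq:leverage}
\E\sum_{j\in U}\min\{\tau_j(R),1\}\le\frac2p\,\E\sum_{j\in R}\tau_j(R)\le\frac{2D}p .
\end{equation}

\emph{(ii) One sample serves many vectors.} Let $R$ contain each element of $[n]$ independently with probability $p=D/(2K)\le1/2$. Fix $l$ and put $U=\{j:|w_j^l|\le1\}$. The complement of $U$ has at most $K$ elements, so
\[
\Pr(R\subset U)\ge(1-p)^K\ge e^{-2pK}=e^{-D}.
\]
Given $R\subset U$, the set $R$ is a sample from $U$ at rate $p$. The conditional mean of $\|w^l_R\|^2$ is at most $pK=D/2$. The conditional mean of the sum in \eqref{eq:leverage} is at most $4K$. By Markov's inequality, with conditional probability at least $1/2$ both quantities are at most four times these bounds. The coordinates outside $U$ add at most $K$ to the sum. Thus, with probability at least $e^{-D}/2$,
\begin{equation}\label{eq:good}
\|w_R^l\|^2\le2D\qquad\text{and}\qquad\sum_{j=1}^n\min\{\tau_j(R),1\}\le17K .
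\end{equation}
By averaging over $l$, there is a single $R$ for which \eqref{eq:good} holds on a set $\Lambda$ of at least $Me^{-D}/2$ indices. Fix this $R$ and let $J=\{j:\tau_j(R)\le1\}$. Then
\[
|[n]\setminus J|\le17K,\qquad\sum_{j\in J}\tau_j(R)\le17K .
\]

\emph{(iii) Covering the ellipsoid.} For $j\in J$, the coordinate $w_j$ is a linear functional of $w_R\in V_R$ with squared norm $\tau_j(R)$. So $w_J=Gw_R$ for a linear map $G:V_R\to\R^J$ with $\operatorname{tr}(G^\top G)\le17K$. On $V_R$ consider
\[
\mathcal B=\{y:\|y\|^2\le2D\},\qquad\|y\|_*^2=\frac{\|y\|^2}{2D}+\frac{\|Gy\|^2}{r^2},\qquad\mathcal E=\{y:\|y\|_*\le1\}\subset\mathcal B .
\]
Choose a maximal set $\Lambda_0\subset\Lambda$ whose vectors $w_R^l$ have pairwise $\|\cdot\|_*$ distances above $1$. The sets $w_R^l+\frac12\mathcal E$, $l\in\Lambda_0$, are disjoint and lie in $\frac32\mathcal B$. Comparing volumes gives
\[
|\Lambda_0|\le3^D\det\Big(\mathrm{Id}+\frac{2D}{r^2}G^\top G\Big)^{1/2}
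\le3^D\Big(1+\frac{34K}{r^2}\Big)^{D/2}
\le\Big(\frac{18\sqrt K}r\Big)^D .
\]
The second step is the inequality of arithmetic and geometric means, with the eigenvalues padded by ones to a list of length $D$. The third uses $r^2\le K$. If $V_R=\{0\}$, then $|\Lambda_0|=1$ and the bound still holds.

By maximality, each $l\in\Lambda$ has some $l_0\in\Lambda_0$ with $\|w^l_J-w^{l_0}_J\|\le r$. Since $36e<100$, one $l_0$ serves at least $M(r/(100\sqrt K))^D$ indices.

\emph{(iv) The envelope.} For this $l_0$, set $v_j=\min\{|w_j^{l_0}|,1\}$ on $J$ and $v_j=1$ elsewhere. Then $\|v\|^2\le K+17K$. The $j$th term of \eqref{eq:envelope} vanishes for $j\notin J$ and is at most $(w_j^l-w_j^{l_0})^2$ for $j\in J$. This proves \eqref{eq:envelope} for all the indices served by $l_0$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:entropy}}\label{app:entropy}

\begin{proof}
Let $g^1,\dots,g^M\in\mathcal G$ have pairwise distances above $\epsilon$, and let $w^1,\dots,w^M$ be their dominating vectors. Apply Theorem~\ref{thm:envelope} with $r=\epsilon/4$. We obtain $v$ and $M'\ge M(r/(100\sqrt K))^D$ indices that satisfy \eqref{eq:envelope}.

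For these indices, let $\tilde g_j^l$ be $g_j^l$ clipped to $[-v_j,v_j]$. By \eqref{eq:envelope}, $\|g^l-\tilde g^l\|\le r$, so the vectors $\tilde g^l$ have pairwise distances above $2r$. If $v=0$, this forces $M'=1$.

Otherwise, consider the functions $j\mapsto\tilde g_j^l/v_j$ on $\{j:v_j>0\}$, with the probability weights $Q(j)=v_j^2/\|v\|^2$. They take values in $[-1,1]$. Their pseudo-dimension is at most $D$, since we applied a fixed continuous nondecreasing map to each coordinate. Their $L^2(Q)$ distances exceed $2r/\sqrt{18K}$. Fact~\ref{fact:haussler} gives $M'\le(C\sqrt K/r)^{2D}$. In both cases $M\le(C\sqrt K/\epsilon)^{3D}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:deviation}}\label{app:deviation}

We begin with a bound for deterministic vectors.

\begin{lemma}[Offset Bound]\label{lem:offset}
Consider a countable collection of pairs $(g,w)\in\R^n\times\R^n$ with $|g_j|\le\min\{|w_j|,1\}$ for all $j$. Suppose that the vectors $w$ lie in a subspace of dimension at most $D$, and that the vectors $g$ have pseudo-dimension at most $D$, where $D\ge1$. For $c\in(0,1]$ let
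\[
Y=\sup_{(g,w)}\Big[\sum_j\varepsilon_jg_j-c\,\Phi(w)\Big].
\]
Then $\E\exp(Y/C_c)\le\exp(C_cD)$, where $C_c$ depends only on $c$.
\end{lemma}

\begin{proof}
Let $K_k=2^kD$ for $k\ge0$. Let $\mathcal G_k$ consist of $0$ and the vectors $g$ with $\Phi(w)\le K_k$. Its diameter is at most $2\sqrt{K_k}$. By Theorem~\ref{thm:entropy}, its entropy integral is at most $C\sqrt{DK_k}$. Apply Fact~\ref{fact:dudley} with $t+k$ in place of $t$ and take a union bound. With probability at least $1-4e^{-t}$, for all $k$,
\[
\sup_{g\in\mathcal G_k}\sum_j\varepsilon_jg_j
\le C\sqrt{K_k(D+t+k)}
\le\frac c4K_k+\frac{C^2}c(D+t+k)
\le\frac c2K_k+C_c(D+t).
\]
The last step uses $C^2k/c\le(c/4)2^k+C_c$.

For a given pair, the least $k$ with $\Phi(w)\le K_k$ satisfies $K_k\le2\Phi(w)+D$. After enlarging $C_c$, we get $\Pr(Y>C_c(D+t))\le4e^{-t}$ for all $t\ge0$. Integration gives $\E\exp(Y/(2C_c))\le5e^{D/2}$, which implies the claim.
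\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:deviation}]
Say that a random variable $Y$ is \emph{of order $d$} if $\E e^{Y/C}\le e^{Cd}$ for an absolute constant $C$. By the inequalities of Jensen and Cauchy--Schwarz, this property passes to sums of two variables, to positive constant multiples, to conditional expectations and to smaller variables.

Let $(Z_i')$ be an independent copy of $(Z_i)$, and form $w,g,m$ as in \eqref{eq:wgm} from the pairs $(Z_i,Z_i')$. Note that $\Phi(w(\theta))=\sum_im_i(\theta)$. By Lemma~\ref{lem:linear}(2), $\sum_i\E m_i(\theta)\le4\sigma^2(\theta)$. With $c=1/1024$, this gives $\sigma^2(\theta)/128\ge2c\sum_i\E m_i(\theta)$. Also $F_i-\E F_i=\E[4g_i\mid Z]$, where $Z=(Z_1,\dots,Z_n)$. Hence
\[
W\le\E[\,W_1+cW_2\mid Z\,],
\]
where
\[
W_1=\sup_\theta\sum_i\big(4g_i(\theta)-c\,m_i(\theta)\big),
\qquad
W_2=\sup_\theta\sum_i\big(m_i(\theta)-2\E m_i(\theta)\big).
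\]

Exchanging $Z_i$ and $Z_i'$ changes the sign of $g_i$ and preserves $m_i$. So $W_1$ has the same law as
\[
4\sup_\theta\Big[\sum_i\varepsilon_ig_i(\theta)-\frac c4\,\Phi(w(\theta))\Big].
\]
Given the two samples, Lemma~\ref{lem:linear} shows that Lemma~\ref{lem:offset} applies with $D\le Cd$. Thus $W_1$ is of order $d$.

For $W_2$, let $\tilde m$ be formed from a further independent copy of the pairs. Then $W_2$ is at most the conditional expectation of
\[
\sup_\theta\sum_i(m_i-2\tilde m_i)=\sup_\theta\sum_i\Big(\tfrac32(m_i-\tilde m_i)-\tfrac12(m_i+\tilde m_i)\Big).
\]
Multiplying $m_i-\tilde m_i$ by $\varepsilon_i$ does not change the law of this supremum. The result is at most
\[
\tfrac32\sup_\theta\sum_i\big(\varepsilon_im_i-\tfrac13m_i\big)+\tfrac32\sup_\theta\sum_i\big(-\varepsilon_i\tilde m_i-\tfrac13\tilde m_i\big).
\]
Each term is of order $d$, by Lemmas~\ref{lem:linear} and~\ref{lem:offset} applied to the pairs $(m,w)$ and to their copies. Therefore $W_2$, and hence $W$, is of order $d$.
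\end{proof}

\section{Detailed Proofs for Section~\ref{sec:rates}}\label{app:rates}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
Fix $\bar\theta\in\Theta$. By Lemma~\ref{lem:drift} and the definition of $W$, for all $\theta$,
\[
S(\bar\theta,\theta)=\sum_iF_i(\theta)
\le-\frac{\Delta(\theta)}2+34b+\frac{32\Delta(\theta)+8b}{128}+W
\le-\frac{\Delta(\theta)}4+35b+W .
\]
In particular, $\Upsilon(\bar\theta)\le35b+W$. Since $f$ is odd, $S$ is antisymmetric, and
\[
\frac{\Delta(\hat\theta)}4-35b-W\le S(\hat\theta,\bar\theta)\le\Upsilon(\hat\theta)\le\Upsilon(\bar\theta)+1\le35b+W+1 .
\]
This gives
\begin{equation}\label{eq:basic}
\Delta(\hat\theta)\le280\,b+8W+4 .
\end{equation}
By the triangle inequality,
\[
\sum_iH^2(P_i,P_{i,\hat\theta})\le2b+2\Delta(\hat\theta)\le562\,b+16W+8 .
\]
Choose $\bar\theta$ so that $b$ is within $1$ of its infimum. Theorem~\ref{thm:deviation} and Markov's inequality give $W\le C(d+\log(1/\delta))$ with probability at least $1-\delta$.
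\end{proof}

\subsection{Proof of Theorem~\ref{thm:random}}

\begin{proof}
Let $n_0=\lfloor n/3\rfloor$, and let $\hat\mu$ be the empirical law of the covariates in the first block. Fix $\bar\theta\in\Theta$ and put
\[
\beta=\mathcal L(\ip{\bar\theta}{\cdot}),\qquad\ell(x,\eta)=H^2(Q_{\ip{\bar\theta}{x}},Q_\eta).
\]

\emph{(i) Error sets.} With $\bar\eta=\ip{\bar\theta}{x}$,
\[
\ell(x,\eta)=2-2\exp\Big(a\Big(\frac{\bar\eta+\eta}2\Big)-\frac{a(\bar\eta)+a(\eta)}2\Big).
\]
Since $a$ is convex, this is nondecreasing as $\eta$ moves away from $\bar\eta$ in either direction. So $\{\eta\in I:\ell(x,\eta)\le t\}$ is an interval. For $t\in[0,2]$ define
\[
B_t(\theta)=\{x:\ell(x,\ip{\theta}{x})>t\},\qquad
\pi_t(x)=\Pr\big(x\in B_t(\hat\theta_1)\big),\qquad
\alpha_t=\E\,\hat\mu\big(B_t(\hat\theta_1)\big).
\]
Apply \eqref{eq:basic} conditionally on the covariates. Theorem~\ref{thm:deviation} and Jensen's inequality give $\E W\le Cd$, and $\E b=n_0\beta$. Hence
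\begin{equation}\label{eq:insample}
\int_0^2\alpha_t\,dt=\frac{\E\,\Delta(\hat\theta_1)}{n_0}\le280\beta+\frac{Cd}{n_0}.
\end{equation}

\emph{(ii) Deviation within a region.} Fix $t$ and a measurable set $G\subset\mathcal X$. We claim that
\begin{equation}\label{eq:region}
\int_G\pi_t\,d\mu\le2\alpha_t+\frac{Cd}{n_0}\log\Big(e+\frac{n_0\,\mu(G)}d\Big).
\end{equation}
The left side equals $\E\,\mu(B_t(\hat\theta_1)\cap G)$. Let $(X_i')$ be an independent copy of the covariates. Let $\chi_i(\theta)$ and $\chi_i'(\theta)$ be the indicators that $X_i$ and $X_i'$ lie in $B_t(\theta)\cap G$. Then the left side of \eqref{eq:region} is at most
\[
2\alpha_t+\frac1{n_0}\,\E\sup_\theta\sum_{i\le n_0}(\chi_i'-2\chi_i).
\]
With $\gamma_i=\chi_i'-\chi_i$, we have $\chi_i'-2\chi_i\le\frac32\gamma_i-\frac12\gamma_i^2$. By symmetry we may replace $\gamma_i$ by $\varepsilon_i\gamma_i$. For each fixed vector $\gamma$,
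\[
\E_\varepsilon\exp\Big(\tfrac49\sum_i\big(\tfrac32\varepsilon_i\gamma_i-\tfrac12\gamma_i^2\big)\Big)\le1 .
\]
Given the covariates, the expected supremum is therefore at most $\frac94$ times the logarithm of the number of distinct vectors $\gamma(\theta)$.

Whether $x\in B_t(\theta)$ is determined by the signs of two affine functions of $\theta$. If $N_G$ of the $2n_0$ covariates lie in $G$, Fact~\ref{fact:signs} bounds this logarithm by $Cd\log(e+N_G/d)$. Since $\E N_G=2n_0\mu(G)$, Jensen's inequality proves \eqref{eq:region}.

\emph{(iii) Level sets of the error probability.} Following \citet{majority}, let $G_j=\{2^{-j-1}<\pi_t\le2^{-j}\}$ and $y_j=n_0\mu(G_j)/d$ for $j\ge0$. By \eqref{eq:region} and Young's inequality,
\[
2^{-j-1}y_j\le\frac{2n_0\alpha_t}d+C\big(1+y_j^{1/3}\big)\le\frac{2n_0\alpha_t}d+2^{-j-2}y_j+C2^{j/2}.
\]
So $\mu(G_j)\le C(2^j\alpha_t+2^{3j/2}d/n_0)$, and
\begin{equation}\label{eq:square}
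\int\pi_t^2\,d\mu\le\sum_{j\ge0}4^{-j}\mu(G_j)\le C\Big(\alpha_t+\frac d{n_0}\Big).
\end{equation}

\emph{(iv) The median.} If two of three numbers lie in an interval, so does their median. The three estimators are i.i.d., so $\Pr(\ell(x,\hat\eta(x))>t)\le3\pi_t(x)^2$. Integrating over $x$ and $t$, and using \eqref{eq:insample} and \eqref{eq:square}, we obtain
\[
\E\int\ell(x,\hat\eta(x))\,\mu(dx)\le C\Big(\beta+\frac dn\Big).
\]
Finally, $\mathcal L(\hat\eta)\le2\beta+2\int\ell(x,\hat\eta(x))\,\mu(dx)$. Take the infimum over $\bar\theta$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:mle}}

\begin{proof}
Choose $M\ge3$ with $n\log(4n)\le\epsilon\log M$. Let $\omega_1,\dots,\omega_M$ be equally spaced unit vectors in the plane. Choose $R\ge1$ with $R(1-\ip{\omega_i}{\omega_j})\ge1$ for all $i\ne j$. In $\R^3$ put
\[
z_*=(0,0,1),\qquad c_j=R\,(\omega_j,1),\qquad y_j=nc_j-(n-1)z_*,\qquad s_j=2nM\,c_j .
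\]
Define $P$ by
\[
P(z_*)=1-\frac2n,\qquad P(0)=\frac1{2n},\qquad P(y_j)=\frac1{nM},\qquad P(s_j)=\frac1{2nM}.
\]
Take $\nu=P$, $T(z)=z$ and $\Theta=\R^3$, so that $P$ is the member with $\theta=0$.

Consider the event that the sample consists of $n-1$ copies of $z_*$ and one of the points $y_j$. Its probability is
\[
(1-2/n)^{n-1}=\exp\big(-2(n-1)\operatorname{artanh}(1/(n-1))\big).
\]
This increases with $n$ and equals $1/8$ at $n=4$.

On this event the sample mean is $c_j$. The point $z_*$ is interior to the convex hull of $0,s_1,\dots,s_M$, and $c_j$ lies strictly between $z_*$ and $y_j$. So $c_j$ is interior to the convex hull of the support. The MLE therefore exists, is unique, and its law $\hat P$ has mean $c_j$ \citep[Chapter~9]{bn}.

The law $Q=(1-\frac1{2nM})\delta_0+\frac1{2nM}\delta_{s_j}$ also has mean $c_j$, and $\KL(Q\|P)\le\log(2n)$. Since $\log(d\hat P/dP)$ is affine, it has the same integral under $Q$ and under $\hat P$. This gives the Pythagorean identity \citep{csiszar}
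\[
\KL(Q\|P)=\KL(Q\|\hat P)+\KL(\hat P\|P),
\]
so $\KL(\hat P\|P)\le\log(2n)$. Data processing for the event $\{y_j\}$ gives $\KL(\hat P\|P)\ge\hat P(y_j)\log(nM)-\log2$. Hence
\[
\hat P(y_j)\le\frac{\log(4n)}{\log M}\le\frac\epsilon n .
\]

Let $\lambda(z)=z_3-\ip{\omega_j}{(z_1,z_2)}$. Then $\lambda(z_*)=1$ and $\lambda(y_j)=-(n-1)$. At every other support point $\lambda\ge0$, because $\lambda(0)=\lambda(s_j)=0$ and $\lambda(c_i)\ge1$ for $i\ne j$. The mean of $\lambda$ under $\hat P$ is $\lambda(c_j)=0$. Therefore
\[
\hat P(z_*)\le(n-1)\hat P(y_j)\le\epsilon .
\]
For $\epsilon\le1/25$ we get $H^2(P,\hat P)\ge(\sqrt{1/2}-1/5)^2\ge1/4$ on the event, which gives the last claim.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:kl}}

\begin{proof}
Write $\varphi(p,q)=p\log(p/q)-p+q\ge0$, so that $\KL(P\|Q)=\sum_z\varphi(P(z),Q(z))$.

\emph{Upper bound.} Let $P=P_\theta$ and $\gamma=d/n\le1$. Let $\hat Q=(1-\gamma)P_{\hat\theta}+\gamma U$, where $U$ is uniform on the sample space, and put $h=H(P,\hat Q)$. By convexity, $h^2\le H^2(P,P_{\hat\theta})+2\gamma$. Corollary~\ref{cor:iid} then gives $\E h^2\le C\gamma$ and $\E h^4\le C\gamma^2$.

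Write $p=P(z)$ and $q=\hat Q(z)\ge\gamma/N$. Where $p\le4q$,
\[
\varphi(p,q)\le(p-q)^2/q\le9(\sqrt p-\sqrt q)^2 .
\]
On the remaining set $G$ we have $p\le4(\sqrt p-\sqrt q)^2$, so $P(G)\le4h^2$. On $G$ also
\[
\varphi(p,q)\le p\log\frac pq\le p\log\frac{N\,P(G)}\gamma\le p\Big(\log N+\frac{P(G)}\gamma\Big).
\]
Summing gives $\KL(P\|\hat Q)\le(9+4\log N)h^2+16h^4/\gamma$. Its expectation is at most $C\gamma\log N$.

\emph{Lower bound.} Let $s=\lfloor d/2\rfloor\ge d/3$, $M=\lfloor(N-1)/s\rfloor$ and $\alpha=1/(2n)$. Since $s\le\sqrt N/2$ and $N\ge4$, we have $M\ge\sqrt N$. We use $s$ copies of the fan from Section~\ref{sec:structure}, with the same $\omega_j$ and $\zeta_L$.

The sample space is $\{0\}\cup([s]\times[M])$. Let $T(0)=0$, and let $T(k,j)$ equal $\omega_j$ in coordinates $2k-1,2k$ and zero elsewhere. Put $\nu(0)=1-s\alpha$ and $\nu(k,j)=\alpha/\zeta_L$. For $J\in[M]^s$ let $\theta_J=(L\omega_{J_1},\dots,L\omega_{J_s})$, padded with a zero if $d$ is odd. Then $A(\theta_J)=0$ and
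\[
P_{\theta_J}(k,j)=\alpha\,\kappa_{J_k}(j),\qquad\kappa_i(j)=e^{L\ip{\omega_i}{\omega_j}}/\zeta_L .
\]
Choose $L$ so large that each $\kappa_i$ has divergence at least $\frac12\log M$ from the uniform law on $[M]$.

Draw $J$ uniformly. Block $k$ receives no observation with probability $(1-\alpha)^n\ge1/2$. On that event, $J_k$ is uniform given the sample, so each $p=P_{\theta_J}(k,j)$ has conditional mean $\bar p=\alpha/M$. For any $q$ determined by the sample,
\[
\E[\varphi(p,q)\mid Z]=\E[\varphi(p,\bar p)\mid Z]+\varphi(\bar p,q)\ge\E[\varphi(p,\bar p)\mid Z].
\]
Summing over $j$, an unobserved block contributes at least $\frac\alpha2\log M$ to the conditional risk. All other terms are nonnegative. The Bayes risk, and hence the minimax risk, is therefore at least
\[
s\cdot\frac12\cdot\frac\alpha2\log M=\frac{s\log M}{8n}\ge\frac{d\log N}{48\,n}.\qedhere
\]
\end{proof}

\end{document}
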